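\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\BO}{\mathcal O}
\newcommand{\E}{\mathbf E}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\bq}{\mathbf q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cnt}{\mathit{counter}}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{Higher-Order Wedge Sampling for Budgeted Maximum Inner Product Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Higher-Order Wedge Sampling for Budgeted MIPS}
\institute{}
\maketitle

\begin{abstract}
Budgeted maximum inner product search (MIPS) asks for the largest of $n$ inner products $z_i=\bx_i\cdot\bq$ in $\mathbb R^d$ after only $\tO(dn)$ preprocessing. For non-negative inputs, Lorenzen and Pham proved that wedge sampling separates the values above $\tau_1$ from those below $\tau_2$ with $\tO(\tau_1\sum_i z_i/\Delta^2)$ samples, where $\Delta=\tau_1-\tau_2$. Linear sketches replace the first moment by the second, but take time $\tO(d+d\sum_i z_i^2/\Delta^2)$.

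We improve on both bounds within the same preprocessing budget. First, we obtain the separation in time $\tO(d+d^{1/4}\sum_i z_i^2/\Delta^2)$. Second, for a constant ratio $\tau_1/\tau_2$, we lower the cost of a point with $z_i=\tau_1d^{-\alpha}$, $\alpha<1/2$, from $d^{-\alpha}$ to $d^{-\alpha\lfloor 1/(1-2\alpha)\rfloor}$. This also gives a gap-free bound for exact top-$k$ MIPS. Third, we prove that both exponents are optimal for a class of data-dependent inverted-list indexes. The upper bounds make no distributional assumption.

\keywords{Budgeted Maximum Inner Product Search \and Sampling \and Lower Bounds}
\end{abstract}

\section{Introduction}

In maximum inner product search (MIPS) we store points $\bx_1,\dots,\bx_n\in\mathbb R^d$. A query $\bq\in\mathbb R^d$ then asks for the largest, or the $k$ largest, of the values
$$z_i=\bx_i\cdot\bq\,,\qquad i=1,\dots,n\,.$$
The standard example is recommendation, where the points are items and the query is a user. Item vectors change often, so an expensive index is of little use. The \emph{budgeted} problem~\cite{Yu17,LP} limits the work per query, and Lorenzen and Pham~\cite{LP} also limit the preprocessing to $\tO(dn)$ time.\footnote{The notation $\tO$ hides factors polylogarithmic in $dn$.}

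Their main theorem concerns wedge sampling~\cite{Wedge} on non-negative inputs. Write $z=\sum_i z_i$. After
\begin{equation}\label{eq:LP}
S\ \ge\ \frac{3z\ln n}{(\sqrt{\tau_1}-\sqrt{\tau_2})^2}
\end{equation}
samples, with probability at least $1-1/n$, every point with $z_i\ge\tau_1$ has been drawn more often than every point with $z_i\le\tau_2$. This bound charges each point in proportion to its inner product. A large number of nearly irrelevant points can therefore use up the whole budget, which leads to our question:

\medskip
{\em With an index built in $\tO(dn)$ time, how little can a query pay for a point whose inner product is far below the threshold?}

\subsection{Prior art on separating inner products and its limits}

Diamond sampling~\cite{Diamond} produces counters whose expectations are proportional to $z_i^2$. However, each diamond starts from a wedge, and its proved sample bound is no better than~\eqref{eq:LP}, as shown in~\cite{LP}. Ding et al.~\cite{Ding19} analyze signed inputs under assumptions on the data distribution. Bandit methods~\cite{Tiwari} need no index, but they examine every point. A survey of sampling methods is given in~\cite{Bruch}. Among them, we know of no worst-case guarantee that is polynomially better than~\eqref{eq:LP}.

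A dependence on the second moment is available from linear sketches~\cite{CCF,Pagh13}. Storing a heavy-hitter sketch of each column finds all inner products above $\Delta$ in time $\tO(d+d\sum_i z_i^2/\Delta^2)$, even for signed data~\cite{BLSS}. The factor $d$ is the cost of evaluating one entry of the sketch. It has been removed for incidence matrices of graphs~\cite{Matching}. For higher moments $p\ge2$, Lewis weights give a candidate set of size about $d^{p/2}\sum_i|z_i/\Delta|^p$~\cite{Lev}. None of these bounds for general matrices is sublinear in $n$ when typical inner products exceed $\Delta/\sqrt d$.

Closest to our technique is set similarity search. The Chosen Path index of Christiani and Pagh~\cite{CP} files each set under sampled tuples of its elements. McCauley et al.~\cite{MMP} adapt it to skewed product distributions, and Ahle and Knudsen~\cite{AK} obtain trade-offs for general set sizes. These guarantees depend on the overlap relative to the sizes of the sets, or on a data distribution. In contrast, \eqref{eq:LP} holds for arbitrary non-negative vectors and depends only on their inner products with the query. We want to keep this generality.

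\subsection{Our contribution}

Let $\Delta=\tau_1-\tau_2$. All our upper bounds use $\tO(dn)$ expected preprocessing time.
\begin{enumerate}
\item We obtain the conclusion of the Lorenzen--Pham theorem in expected time $\tO(d+d^{1/4}\sum_i z_i^2/\Delta^2)$. The charge $\tau_1z_i/\Delta^2$ of a point in~\eqref{eq:LP} becomes $d^{1/4}z_i^2/\Delta^2$, and the factor $d$ of linear sketches becomes $d^{1/4}$.
\item We introduce \emph{hWedge}, a higher-order form of wedge sampling. It charges a point with $z_i=\tau_1d^{-\alpha}$ only $d^{-\alpha\lfloor1/(1-2\alpha)\rfloor}$ (Table~\ref{tab:charge}). With a ranking phase it returns the exact top-$k$ points, whatever the gap.
\item We prove that inverted-list indexes of size $nd^{1+o(1)}$ cannot improve the exponent $1/4$, nor the exponent $\alpha\lfloor1/(1-2\alpha)\rfloor$ at any $\alpha\in(0,1/2)$. Within this class, the charge of wedge sampling is thus optimal for $\alpha<1/4$ and polynomially too large for $\alpha>1/4$.
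\end{enumerate}

\begin{table}[t]
\caption{Charge of a point with $z_i=\tau_1d^{-\alpha}$ when $\tau_1=2\tau_2$, up to polylogarithmic factors. The last column stands for any fixed integer $r$.}\label{tab:charge}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
Range of $\alpha$ & $[0,\frac14)$ & $[\frac14,\frac13)$ & $[\frac13,\frac38)$ & $[\frac{r-1}{2r},\frac{r}{2r+2})$\\ \hline
Wedge sampling~\cite{LP} & $d^{-\alpha}$ & $d^{-\alpha}$ & $d^{-\alpha}$ & $d^{-\alpha}$\\ \hline
Linear sketch~\cite{BLSS} & $d^{1-2\alpha}$ & $d^{1-2\alpha}$ & $d^{1-2\alpha}$ & $d^{1-2\alpha}$\\ \hline
hWedge & $d^{-\alpha}$ & $d^{-2\alpha}$ & $d^{-3\alpha}$ & $d^{-r\alpha}$\\ \hline
\end{tabular}
\end{table}

Sampling tuples is a known idea. The new ingredient is a dichotomy that makes it work on every input. We split the data into polylogarithmically many regular $0/1$ matrices. In each of them, either longer tuples fit in the budget, or the cost of shorter tuples is dominated by points whose inner products are fairly large.

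\section{Notation and Preliminaries}

The points are the rows of $\bX\in\mathbb R^{n\times d}$, where $n,d\ge2$, and $c_j$ is the 1-norm of column $j$. Unless stated otherwise, $\bX$ and $\bq$ are non-negative and $z>0$. We fix integer constants $p,K\ge1$ and a constant $\varepsilon\in(0,1/20]$. The factors hidden by $\tO$ may depend on them. We put
$$N=dn\,,\qquad \zeta=\frac1{4nN^K}\,.$$

Operations on reals have unit cost. Counters are kept in a search tree, and an untouched counter is zero. The query is fixed independently of the random choices of the index. A query that exceeds $N$ steps is stopped and answered exactly by brute force. This costs at most a constant factor, and it ensures that an event of probability $\tO(\zeta)$ adds only $\tO(1)$ to the expected time.

\subsection{Wedge Sampling}

A wedge sample picks a column $j$ with probability $q_jc_j/z$, picks a row $i$ with probability $x_{ij}/c_j$, and increments $\cnt[i]$. Row $i$ is thus drawn with probability $z_i/z$. We say that counters \emph{separate} $\tau_1$ from $\tau_2$ if
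$$z_{i_1}\ge\tau_1\ \text{ and }\ z_{i_2}\le\tau_2\quad\Longrightarrow\quad\cnt[i_1]>\cnt[i_2]$$
for all $i_1,i_2\in[n]$. Theorem~1 of~\cite{LP} states that for $\tau_1>\tau_2>0$, separation holds with probability at least $1-1/n$ under~\eqref{eq:LP}. Its proof shows that each pair fails with probability at most $n^{-3}$. The right side of~\eqref{eq:LP} is $\Theta(\tau_1z\ln n/\Delta^2)$. In particular, it exceeds the brute-force cost $N$ when $\Delta<z/N$.

\subsection{Tuple Sampling}

In this subsection and the next, the data are sets $A_1,\dots,A_n\subseteq[d]$ of size at most $m$. The query is a set $T\subseteq[d]$ of size $t$, and we estimate the overlaps $y_i=|A_i\cap T|$.

A \emph{tuple table} of order $r\le p$ and rate $\pi\in(0,1]$ is a product version of Chosen Path~\cite{CP}. Draw independent sets $C_1,\dots,C_r\subseteq[d]$, each containing every column independently with probability $\pi$. Append $i$ to the list of every tuple in $\prod_l(A_i\cap C_l)$. A query scans the lists of the tuples in $\prod_l(T\cap C_l)$. If it meets $i$ exactly $Y_i$ times, it returns $\hat y_i=Y_i^{1/r}/\pi$. Order one is wedge sampling with coordinated random choices.

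\begin{lemma}\label{lem:tuple}
A tuple table is built in expected time $\tO(n(d+(\pi m)^r))$ and queried in expected time $\tO(d+(\pi t)^r+\sum_i(\pi y_i)^r)$. Let $s,\Lambda>0$, $0<\eta\le1$ and $\pi\ge\min\{1,\Lambda/(\eta s)\}$. Then for each $i$,
$$\Pr\big[\,|\hat y_i-y_i|>\max\{s,\eta y_i\}\,\big]\le2re^{-\Lambda/3}\,.$$
\end{lemma}
\begin{proof}
For any set $U$, independence gives $\E\prod_l|U\cap C_l|=(\pi|U|)^r$. Taking $U=A_i$, $T$ and $A_i\cap T$ gives the running times.

The estimate $\hat y_i$ is the geometric mean of the $r$ numbers $|A_i\cap T\cap C_l|/\pi$. It suffices that each of them is within $h=\max\{s,\eta y_i\}$ of $y_i$. This is certain if $\pi=1$. Otherwise, by Bernstein's inequality and $y_i\le h/\eta$, each fails with probability at most
$$2\exp\Big(-\frac{\pi h^2}{2y_i+2h/3}\Big)\le2e^{-\pi\eta h/3}\le2e^{-\Lambda/3}\,.$$
A union bound completes the proof. \qed
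\end{proof}

\subsection{Pair Sampling}

For a purely additive error we sample pairs by hashing, a device used by Amossen et al.~\cite{ACP}. Given a scale $s\ge1$, let $W=\lceil s^2/8\rceil$ and draw independent uniformly random functions $h_1,h_2:[d]\to[W]$. An ordered pair $(j,j')$ is \emph{selected} if $h_1(j)=h_2(j')$. Append $i$ to the list of every selected pair in $A_i^2$. A query scans the lists of the selected pairs in $T^2$. If it meets $i$ exactly $Y_i$ times, its estimate is $\sqrt{WY_i}$. A \emph{pair table} consists of $2\lceil\Lambda\rceil+1$ independent copies, and $\hat y_i$ is the median estimate.

\begin{lemma}\label{lem:pair}
Let $\Lambda=\BO(\log N)$. A pair table is built in expected time $\tO(n(d+m^2/s^2))$ and queried in expected time $\tO(d+t^2/s^2+\sum_iy_i^2/s^2)$. For each $i$, we have $\Pr[|\hat y_i-y_i|>s]\le e^{-\Lambda/3}$.
\end{lemma}
\begin{proof}
A set $U$ has $|U|^2/W\le8|U|^2/s^2$ selected pairs in expectation. They can be listed by sorting $U$ by $h_1$ and by $h_2$. This gives the running times.

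The selections of two distinct pairs are independent, since the second involves a hash value that the first does not. Hence $WY_i$ has mean $y_i^2$ and variance $(W-1)y_i^2$. The estimate is exact if $y_i=0$. Otherwise $|\sqrt{WY_i}-y_i|\le|WY_i-y_i^2|/y_i$, so the mean squared error is at most $W-1\le s^2/8$. One copy therefore errs by more than $s$ with probability at most $1/8$. By Hoeffding's inequality, the median does so with probability at most $e^{-4\Lambda(3/8)^2}\le e^{-\Lambda/3}$. \qed
\end{proof}

\section{Higher-Order Wedge Sampling for Budgeted Top-$k$ MIPS}

We first state the main theorem and derive it from two estimation guarantees. We then reduce general inputs to regular $0/1$ blocks, and prove the two guarantees.

\subsection{Analysis Beyond the First Moment}

For $0\le u\le1$, let $\kappa(u)$ be the least $r\in\{1,\dots,p-1\}$ with $u>d^{-r/(2r+2)}$, and let $\kappa(u)=p$ if there is none. Thus
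$$\kappa(d^{-\alpha})=\min\Big\{p,\Big\lfloor\frac1{1-2\alpha}\Big\rfloor\Big\}\qquad\text{for }0\le\alpha<\tfrac12\,.$$
The charge of a point is given by the non-decreasing function
$$\varphi(u)=\begin{cases}u^{\kappa(u)}&\text{if }u\le1,\\ \min\{d,u^p\}&\text{if }u>1.\end{cases}$$

\begin{theorem}\label{thm:main}
Every non-negative $\bX$ has an index, built in expected time $\tO(dn)$, with the following property. Fix $\bq\ge0$ and thresholds $\tau_1>\tau_2>0$ with $\Delta=\tau_1-\tau_2\ge z/N^K$. In expected time $\tO(d+S)$ we can compute counters that separate $\tau_1$ from $\tau_2$ with probability at least $1-1/n$, where $S$ is the smallest of
\begin{align*}
S_1&=\sum_i\min\Big\{d,\ d^{1/4}\,\frac{z_i^2}{\Delta^2}\Big\}\,,\\
S_2&=\sum_i\varphi(z_i/\tau_1)\,,&&\text{available if }\tau_2\le(1-4\varepsilon)\tau_1\,,\\
S_3&=dB+\sum_{i:\,z_i<\tau_1/2}\varphi(z_i/\tau_1)\,,&&\text{where }B=|\{i:z_i\ge\tau_1/2\}|\,.
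\end{align*}
\end{theorem}

The index does not depend on the thresholds. The condition on $\Delta$ covers the whole range in which~\eqref{eq:LP} beats brute force. The theorem rests on two propositions, proved in Sections~\ref{sec:hwedge} and~\ref{sec:gap}. Each uses an index built in expected time $\tO(dn)$.

\begin{proposition}\label{prop:rel}
Given $\tau\ge z/N^K$, we can compute counters in expected time $\tO(d+\sum_i\varphi(z_i/\tau))$ such that, with probability at least $1-\zeta$,
$$|\cnt[i]-z_i|\le\varepsilon(\tau+z_i)\qquad\text{for all }i\,.$$
\end{proposition}

\begin{proposition}\label{prop:add}
Given $\Delta\ge z/N^K$, we can compute counters in expected time $\tO(d+S_1)$ such that, with probability at least $1-\zeta$,
$$|\cnt[i]-z_i|\le\Delta/4\qquad\text{for all }i\,.$$
\end{proposition}

\begin{proof}[of Theorem~\ref{thm:main}]
Proposition~\ref{prop:add} gives the bound $S_1$ directly. For $S_2$, apply Proposition~\ref{prop:rel} with $\tau=\tau_1$. A point with $z_i\ge\tau_1$ has counter at least $(1-2\varepsilon)\tau_1$. A point with $z_i\le(1-4\varepsilon)\tau_1$ has counter at most $(1-2\varepsilon-4\varepsilon^2)\tau_1$.

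For $S_3$, apply Proposition~\ref{prop:rel} with $\tau=\tau_1$, and call $i$ a \emph{candidate} if its counter is at least $0.6\tau$. Since $\varepsilon\le1/20$, with probability at least $1-\zeta$,
\begin{equation}\label{eq:cand}
\{i:z_i\ge3\tau/4\}\ \subseteq\ \{\text{candidates}\}\ \subseteq\ \{i:z_i\ge\tau/2\}\,.
\end{equation}
Replace the counter of each candidate by its exact inner product, and reset all other counters to zero. The new counters separate $\tau_1$ from $\tau_2$. This ranking phase takes $\BO(dB)$ time, and $\sum_i\varphi(z_i/\tau_1)\le S_3$ because $\varphi\le d$.

Finally, run the available procedures in lockstep and use the first that finishes. The probability that any of them errs is at most $3\zeta\le1/n$. \qed
\end{proof}

\textbf{Exact top-$k$ MIPS:} The bound $S_3$ does not involve the gap. We can also do without knowing the threshold.

\begin{corollary}
Suppose the $k$th largest inner product $\tau^*$ is at least $z/N^K$. With probability at least $1-1/n$ we can return the exact top-$k$ points, in expected time $\tO(d+S_3)$ with $S_3$ evaluated at $\tau_1=\tau^*$.
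\end{corollary}
\begin{proof}
Try $\tau=z,\frac34z,(\frac34)^2z,\dots$ while $\tau\ge z/N^K$. In each round compute the inner products of the candidates, and stop when $k$ of them are at least $3\tau/4$. There are at most $1+\log_{4/3}N^K\le2N^K$ rounds, so~\eqref{eq:cand} holds in all of them with probability at least $1-1/n$. In that case the best $k$ candidates of the last round are correct, and only rounds with $\tau\ge\tau^*$ are run. By monotonicity of $\varphi$, each of these $\BO(\log N)$ rounds has expected cost $\tO(d+S_3)$. \qed
\end{proof}

\textbf{Comparison to wedge sampling:} We may add wedge sampling itself to the lockstep execution. At most $n^2/4$ pairs need to be separated, so the total failure probability is at most $1/(4n)+3\zeta\le1/n$. The query time is then never more than a constant times that of~\cite{LP}.

It can be smaller by a power of $d$. Let one point have $z_i=\tau_1=2\tau_2$, let all others have $z_i=\tau_1d^{-0.35}$, and take $n\ge d^3$ and $p\ge3$. Wedge sampling needs $\Omega(nd^{-0.35})$ samples merely to draw the best point once. The same holds for diamond sampling, and the sketch bound exceeds $n$. Theorem~\ref{thm:main} gives $\tO(nd^{-1.05})$ for every non-negative input with these inner products.

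\textbf{General inputs:} For signed inputs let $a_i=\sum_j|x_{ij}q_j|$. Splitting $\bX$ and $\bq$ into positive and negative parts writes $z_i$ as a signed sum of four non-negative inner products, each at most $a_i$. Apply Proposition~\ref{prop:add} to each with parameter $\Delta/4$. For any real thresholds with $\Delta\ge4\sum_ia_i/N^K$, we obtain separation with probability at least $1-1/n$ in expected time $\tO(d+\sum_i\min\{d,d^{1/4}a_i^2/\Delta^2\})$.

\subsection{Reduction to Regular Blocks}\label{sec:blocks}

A \emph{piece} is a $0/1$ matrix whose ones lie in a rectangle $R\times J$, with a parameter $1\le m\le d$, such that
\begin{itemize}
\item every row has at most $m$ ones, and
\item every column in $J$ has at least $|R|m/(8d)$ ones.
\end{itemize}
We identify row $i$ of a piece with a set $A_i\subseteq J$.

\begin{lemma}\label{lem:pieces}
The ones of any $n\times d$ matrix with $0/1$ entries can be partitioned into $\BO(\log^2N)$ pieces in time $\tO(dn)$.
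\end{lemma}
\begin{proof}
Start with $m=d$, and maintain that each row has at most $m$ remaining ones. Let $R$ be the set of rows with more than $m/2$ remaining ones. If $R$ is empty, halve $m$. Otherwise let $J$ be the set of columns with at least $|R|m/(8d)$ remaining ones in the rows of $R$. Output the remaining ones in $R\times J$ as a piece, and delete them.

The rows of $R$ now hold at most $|R|m/8$ ones in total. At most $|R|/4$ of them still have more than $m/2$ ones, so each value of $m$ yields $\BO(\log n)$ pieces. No ones remain once $m<1$. Each round takes $\BO(dn)$ time. \qed
\end{proof}

In a piece, rows with small overlap never dominate the cost of a query.

\begin{lemma}\label{lem:avg}
Consider a piece and a set $T\subseteq J$ of size $t$. Let $y_i=|A_i\cap T|$ and $\mu=\max\{1,tm/(16d)\}$. For every $r\ge1$,
$$\sum_iy_i^r\le2\sum_{i:\,y_i\ge\mu}y_i^r\,.$$
\end{lemma}
\begin{proof}
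If $\mu=1$, the omitted terms are zero. Otherwise let $\bar y$ be the average of $y_i$ over $R$. Counting by columns gives $\bar y\ge tm/(8d)=2\mu$. By Jensen's inequality, the omitted terms sum to at most $|R|(\bar y/2)^r\le2^{-r}\sum_iy_i^r$. \qed
\end{proof}

\textbf{Blocks:} We use the two probabilities of wedge sampling to write
$$z_i=z\sum_j\frac{x_{ij}}{c_j}\cdot\frac{q_jc_j}{z}\,,$$
ignoring zero columns. Both fractions lie in $[0,1]$. Round them down to multiples of $2^{-b}$, where $b=\lceil\log_2(4dN^K/\varepsilon)\rceil$. This lowers $z_i$ by at most $2dz2^{-b}\le\varepsilon z/(2N^K)$. The rounded matrix is $\sum_{e=0}^b2^{-e}\bX^{(e)}$ and the rounded query is $\sum_{f=0}^b2^{-f}\bq^{(f)}$, where all $\bX^{(e)}$ and $\bq^{(f)}$ have $0/1$ entries. During preprocessing we apply Lemma~\ref{lem:pieces} to every $\bX^{(e)}$.

A \emph{block} consists of a piece of some $\bX^{(e)}$ and an index $f$. Its weight is $\omega=z2^{-e-f}$ and its query set is $T=\{j\in J:q^{(f)}_j=1\}$. The quantities $m$, $t$, $\mu$ and $y_i$ always refer to the block at hand. Let $M=\BO(\log^4N)$ be a fixed upper bound on the number of blocks. For each $i$,
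\begin{equation}\label{eq:blocks}
0\ \le\ z_i-\sum_{\text{blocks}}\omega\,y_i\ \le\ \frac{\varepsilon z}{2N^K}\,.
\end{equation}
Both of our algorithms estimate the overlaps in each block and return $\cnt[i]=\sum_{\text{blocks}}\omega\,\hat y_i$. We set $\Lambda=3\ln(2pMn/\zeta)$. Each block uses at most one random table. Hence the error bounds of Lemmas~\ref{lem:tuple} and~\ref{lem:pair} hold for all blocks and points together with probability at least $1-\zeta$.

\textbf{Scales:} Given a tolerance $\delta>0$, the \emph{scale} of a block is the largest power of two $s$, possibly below $1$, with $\omega s\le\delta$. Since $\omega y_i\le z_i$,
\begin{equation}\label{eq:scale}
y_i/s\le2z_i/\delta\,.
\end{equation}
Two kinds of blocks are \emph{easy}. If $s\ge\min\{m,t\}$, we return $\hat y_i=0$, with error at most $s$. Otherwise, if $s<1$, we scan the columns of the piece that lie in $T$ and obtain every $y_i$ exactly. This takes time $\tO(d+\sum_iy_i)$. As $y_i$ is an integer,
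\begin{equation}\label{eq:easy}
y_i\le\min\{d,(y_i/s)^r\}\qquad\text{for all }r\ge1\text{ when }s<1\,.
\end{equation}
All other blocks satisfy $1\le s<\min\{m,t\}$.

\subsection{hWedge: Choosing the Order for Each Block}\label{sec:hwedge}

\textbf{Drawback of a fixed order:} At a rate of about $1/s$, a table of order $r$ charges point $i$ about $(y_i/s)^r$. A high order thus suppresses small overlaps. However, the table stores about $(m/s)^r$ entries per point, and the query opens about $(t/s)^r$ lists. Both numbers can be far larger than $d$.

\textbf{hWedge:} In each block we use the highest order that we can afford. Put
$$\lambda=4M/\varepsilon\,,\qquad D=(4\lambda)^{2p}\,d=\tO(d)\,.$$
For each piece, each power of two $s\in[1,d]$ and each $r\le p$ with $(m/s)^r\le D$, we build a tuple table of order $r$ and rate $\min\{1,\Lambda/(\varepsilon s)\}$. By Lemma~\ref{lem:tuple}, this takes expected time $\tO(dn)$. Algorithm~\ref{alg:h} answers a query.

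\begin{algorithm}[t]
\KwData{The index, a query $\bq$ and a threshold $\tau$.}
\KwResult{Counters as in Proposition~\ref{prop:rel}.}
Form the blocks and their scales $s$ for $\delta=\varepsilon\tau/(2M)$.\\
Estimate the overlaps of the easy blocks as in Section~\ref{sec:blocks}.\\
\ForEach{remaining block}{
Let $r$ be the largest integer in $[1,p]$ with $(\max\{m,t\}/s)^r\le D$.\\
Obtain the estimates $\hat y_i$ from the tuple table for $(s,r)$.
}
Return $\cnt[i]=\sum_{\text{blocks}}\omega\,\hat y_i$.
\caption{hWedge}\label{alg:h}
\end{algorithm}

\begin{proof}[of Proposition~\ref{prop:rel}]
The order $r$ is well defined since $m,t\le d\le D$, and the required table has been built. By Lemma~\ref{lem:tuple} with $\eta=\varepsilon$, with probability at least $1-\zeta$ all blocks satisfy $|\hat y_i-y_i|\le s+\varepsilon y_i$. Then~\eqref{eq:blocks} gives
$$|\cnt[i]-z_i|\le M\delta+\varepsilon z_i+\varepsilon\tau/2=\varepsilon(\tau+z_i)\,.$$

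For the running time, put $u_i=z_i/\tau$, so that~\eqref{eq:scale} reads $y_i/s\le\lambda u_i$. Note that $\min\{d,u^p\}\le\varphi(u)$ for all $u\ge0$. By~\eqref{eq:easy} with $r=p$, the easy blocks are within the claimed bound.

Consider any other block. We have $(t/s)^r\le D$ and $(y_i/s)^r\le\min\{D,(\lambda u_i)^r\}$. By Lemmas~\ref{lem:tuple} and~\ref{lem:avg}, its expected cost is
\begin{equation}\label{eq:cost}
\tO\Big(d+\sum_{i:\,y_i\ge\mu}\min\{d,u_i^r\}\Big)\,.
\end{equation}
It remains to show that $\min\{d,u_i^r\}\le\varphi(u_i)$ whenever $y_i\ge\mu$. This is clear if $r=p$ or $u_i>1$.

Suppose $r<p$ and $u_i\le1$. Order $r+1$ was not affordable, so $\max\{m,t\}>sD^{1/(r+1)}$. Also $\min\{m,t\}>s$. The maximum of two numbers is at least their geometric mean, so
$$\mu\ \ge\ \sqrt{\frac{tm}{16d}}\ >\ \frac{s\,D^{1/(2r+2)}}{4\sqrt d}\ \ge\ \lambda s\,d^{-r/(2r+2)}\,.$$
The last step uses $2r+2\le2p$. Hence $y_i\ge\mu$ implies $u_i>d^{-r/(2r+2)}$. This means $\kappa(u_i)\le r$, and therefore $u_i^r\le\varphi(u_i)$. \qed
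\end{proof}

\textbf{Very small inner products:} Every block in~\eqref{eq:cost} has $tm>s^2$, and hence $\mu>s/(4\sqrt d)$. An easy block only touches points with $u_i>1/\lambda$. So all points with $z_i\le\tau/(4\lambda\sqrt d)$ may be dropped from the sum in Proposition~\ref{prop:rel}, however many there are.

\subsection{A Variant for Small Gaps}\label{sec:gap}

Proposition~\ref{prop:add} needs error at most $s$ in each block, even for overlaps much larger than $s$. We use pair tables where they are affordable. Elsewhere we screen with order one and compute the large overlaps exactly.

For each piece we store the following.
\begin{itemize}
\item A pair table for every power of two $s\in[1,d]$ with $m\le s\sqrt d$.
\item A tuple table of order one for every rate in $[1/d,1]$ that is a power of two.
\item Every $A_i$, both as a list and as a bit array.
\end{itemize}
By Lemmas~\ref{lem:tuple} and~\ref{lem:pair}, this takes expected time $\tO(dn)$. A query also stores $T$ in both forms. It can then compute any one overlap exactly in time $\BO(\min\{m,t\})$.

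\begin{proof}[of Proposition~\ref{prop:add}]
Take $\delta=\Delta/(8M)$. We show how to estimate all overlaps of a block within $s$, in expected time
\begin{equation}\label{eq:goal}
\tO\Big(d+\sum_i\min\{d,\ d^{1/4}(y_i/s)^2\}\Big)\,.
\end{equation}
By~\eqref{eq:blocks}, the total error is then at most $M\delta+\varepsilon\Delta/2\le\Delta/4$. By~\eqref{eq:scale}, the total time is $\tO(d+S_1)$. Easy blocks meet~\eqref{eq:goal} by~\eqref{eq:easy}. So let $1\le s<v$, where $v=\min\{m,t\}$.

\emph{Case 1: $\max\{m,t\}\le s\sqrt d$.} Use the pair table of scale $s$. Both $t^2/s^2$ and $y_i^2/s^2$ are at most $d$, so Lemma~\ref{lem:pair} gives the error bound and~\eqref{eq:goal}.

\emph{Case 2: $\max\{m,t\}>s\sqrt d$.} Put $g=\max\{1,v/d^{1/4}\}$. Let $\pi$ be the least power of two that is at least $\min\{1,4g\Lambda/s\}$, so that $1/d\le\pi\le\min\{1,8g\Lambda/s\}$. Query the table of order one and rate $\pi$. Then recompute $y_i$ exactly for every $i$ with $\hat y_i>2gs$.

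By Lemma~\ref{lem:tuple} with $\eta=1/(4g)$, we may assume that the first estimates satisfy $|\hat y_i-y_i|\le\max\{s,y_i/(4g)\}$. If $y_i\le4gs$, the error is already at most $s$. If $y_i>4gs$, then $\hat y_i\ge3y_i/4>2gs$ and the overlap is recomputed. So all final errors are at most $s$.

If $y_i<gs$, then $\hat y_i<2gs$. Every recomputed point therefore has $y_i\ge gs$. Since $v/g\le d^{1/4}$, its cost is of order
$$v\le\min\{d,\ (v/g^2)(y_i/s)^2\}\le\min\{d,\ d^{1/4}(y_i/s)^2\}\,.$$

By Lemma~\ref{lem:avg}, querying the table costs $\tO(d+\sum_{i:\,y_i\ge\mu}\pi y_i)$ in expectation. For $y_i\ge\mu$,
$$\pi y_i\le\min\Big\{d,\ 8\Lambda\,\frac{gs}{\mu}\,(y_i/s)^2\Big\}\,.$$
It now suffices to show that $gs/\mu\le16d^{1/4}$. If $v\le d^{1/4}$, then $g=1$ and $gs/\mu\le s<d^{1/4}$. Otherwise $g=v/d^{1/4}$. The case assumption gives $tm>vs\sqrt d$, so $\mu>vs/(16\sqrt d)$ and $gs/\mu<16d^{1/4}$. \qed
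\end{proof}

\section{Optimality among List Indexes}\label{sec:lower}

We now show that the exponents in Theorem~\ref{thm:main} cannot be improved by a better choice of lists.

\subsection{Model and Hard Inputs}

Our model is a version of the list-of-points model of Andoni et al.~\cite{ALRW}, extended to allow some dependence on the data. A \emph{list index} has a random seed $\xi$ and computes an arbitrary summary $\sigma=\sigma(\bX,\xi)$ of $\lfloor\sqrt n\rfloor$ bits. Point $i$ is placed in a set of lists determined by $(i,\bx_i,\sigma,\xi)$. A query scans a set of lists determined by $(\bq,\sigma,\xi)$. The \emph{size} of the index is the total length of its lists. The \emph{cost} of a query is the number of scanned lists plus their total length. All other computation is free.

Wedge sampling with independently sampled entries fits this model, and so does Chosen Path. The tables of Section~3 also fit it on the inputs below. Their summary consists of the column norms and the pairs $(m,J)$ of all pieces, which take $\tO(d)$ bits. From these, each row can replay Lemma~\ref{lem:pieces} by itself.

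Fix $\alpha\in(0,1/2)$ and let $d\to\infty$. In this section we put
$$r=\Big\lfloor\frac1{1-2\alpha}\Big\rfloor,\quad n=d^{4r+8},\quad L=\lceil d^\alpha\rceil,\quad m=\Big\lfloor\frac dL\Big\rfloor,\quad\beta=\frac{L\ln^2d}{m}\,.$$
Then $\beta=d^{-(1-2\alpha)+o(1)}$ and $(r+1)(1-2\alpha)>1$.

The points are independent uniform strings in $[L]^m$. To form the query, choose a \emph{planted} point uniformly at random, keep each of its symbols independently with probability $\beta$, and erase the others. Encode a symbol by a unit vector in $\{0,1\}^L$ and an erasure by the zero vector, and pad to dimension $d$.

The planted inner product is binomial with mean $L\ln^2d$. Every other inner product is binomial with mean $\ln^2d$. Let $\tau=(L\ln^2d)/2$. By Chernoff bounds, with probability $1-e^{-\Omega(\ln^2d)}$ the planted value lies in $[\tau,4\tau]$ and all others lie in $[\tau/L,4\tau/L]$. A method that leaves the counters of unscanned points at zero, and keeps the others non-negative, must then scan the planted point in order to separate $\tau$ from $\tau/2$.

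\begin{theorem}\label{thm:lower}
On these inputs, every list index of expected size at most $nd^{1+o(1)}$ that scans the planted point with probability at least $1/2$ has expected query cost at least $n\,d^{-\alpha r-o(1)}$.
\end{theorem}

\textbf{Comparison to the upper bounds:} Take $\tau_1=\tau$, $\tau_2=\tau/2$ and $p\ge r$. Unless $\alpha$ is a jump point of $r$, these inputs have $S_2=\Theta(nd^{-\alpha r})$, which matches Theorem~\ref{thm:lower}. They also have $\sum_iz_i^2/\Delta^2=\Theta(nd^{-2\alpha})$. For $\alpha<1/4$, the lower bound is $d^{\alpha-o(1)}$ times this sum. Letting $\alpha$ approach $1/4$ shows that the exponent $1/4$ in $S_1$ is optimal for list indexes.

\subsection{Analysis of a Single List}

Let $x$ be uniform in $[L]^m$, and let $q$ be obtained from $x$ by erasures as above. For a set $\cA$ of strings and a set $\cB$ of queries, write
$$a=\Pr[x\in\cA]\,,\qquad b=\Pr[q\in\cB]\,,\qquad w=\Pr[x\in\cA,\ q\in\cB]\,.$$
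Hypercontractivity is the usual tool for bounding $w$~\cite{ALRW,AK}. We need it only to rule out very small sets.

\begin{lemma}\label{lem:hyper}
Let $\theta=3-2\alpha\in(2,3)$. For large $d$, we have $w\le a^{1/2}b^{1-1/\theta}$.
\end{lemma}
\begin{proof}
For $f\ge0$ let $(Pf)(q)=\E[f(x)\mid q]$. We claim that $\|Pf\|_\theta\le\|f\|_2$.

First consider a single position. Normalize $\E f=1$, so that $0\le f\le L$, and let $V$ be the variance of $f$. Taylor's theorem gives $f^\theta\le1+\theta(f-1)+\theta L^{\theta-2}(f-1)^2$. Also $\beta L^{\theta-2}=d^{-(1-\alpha)(1-2\alpha)+o(1)}\le1/2$. Hence
$$\E(Pf)^\theta=1-\beta+\beta\,\E f^\theta\le1+\theta V/2\le(1+V)^{\theta/2}=\|f\|_2^\theta\,.$$
The claim extends to $m$ positions by the standard induction: apply it to one position, exchange the $2$-norm and the $\theta$-norm by Minkowski's inequality, and apply it to the remaining positions. Finally, H\"older's inequality gives $w\le\|P\mathbf 1_\cA\|_\theta\,b^{1-1/\theta}\le a^{1/2}b^{1-1/\theta}$. \qed
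\end{proof}

The next lemma is the source of the integer $r$. It says that a query is rarely much more informative about a list than $r$ matching symbols would be.

\begin{lemma}\label{lem:boost}
Fix constants $C,\eta>0$ and suppose $a\ge d^{-C}$. Let $f(q)=\Pr[x\in\cA\mid q]/a$. Then, uniformly in $\cA$,
$$\Pr\big[f(q)>L^rd^\eta\ \big|\ x\in\cA\big]\le d^{-(r+1)(1-2\alpha)+o(1)}\,.$$
\end{lemma}
\begin{proof}
The number $t$ of kept positions is independent of $x$. It exceeds $2\beta m$ with probability $e^{-\Omega(\ln^2d)}$, so fix $t\le2\beta m\le m/2$. Reveal the kept positions and their symbols one at a time, in random order. Let $H_l$ be the history after $l$ steps, and put $f_l=\Pr[x\in\cA\mid H_l]/a$. Then $f_0=1$ and $f_t=f(q)$. We write $\Pr_\cA$ and $\E_\cA$ for probability and expectation given $x\in\cA$.

Call step $l+1$ \emph{active} if $f_l\ge d^{-r-2}$. By Bayes's rule, $f_l$ is the density of $H_l$ under $\Pr_\cA$ relative to $\Pr$. Hence $\Pr_\cA[f_l<d^{-r-2}]\le d^{-r-2}$, and all steps are active except with probability $d^{-r-1}$.

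Fix a history $H_l$ that leads to an active step. For an unrevealed position $j$ and a symbol $c$, let $\rho(j,c)=L\,\Pr_\cA[x_j=c\mid H_l]\le L$. If the step reveals $(j,c)$, then $f_{l+1}=\rho(j,c)f_l$. Let $\avg$ denote the uniform average over these pairs $(j,c)$. Then $\avg\rho=1$, and for any function $F$,
$$\E_\cA[F(f_{l+1}/f_l)\mid H_l]=\avg\,\rho F(\rho)\,.$$
Given $\cA$ and $H_l$, the unrevealed part of $x$ is uniform on a set of density $af_l$. Its relative entropy from the uniform distribution is $\ln(1/(af_l))\le(C+r+2)\ln d$. By subadditivity of entropy, this bounds the sum of the relative entropies of its marginals, of which there are at least $m/2$. With $\psi(\rho)=\rho\ln\rho-\rho+1\ge0$, we obtain
$$\avg\psi(\rho)\le\gamma\,,\qquad\text{where }\gamma=\frac{2(C+r+2)\ln d}{m}\,.$$
Note that $\gamma t=\BO(\beta\ln d)$, which is at most $d^{-(1-2\alpha)+o(1)}$.

Call an active step \emph{big} if its ratio $\rho$ exceeds $2$, and \emph{small} otherwise. For $\rho\ge2$ we have $\rho\le6\psi(\rho)$. So, given any history, the next step is big with probability at most $6\gamma$. The probability of $r+1$ or more big steps is therefore at most
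$$(6\gamma t)^{r+1}\le d^{-(r+1)(1-2\alpha)+o(1)}\,.$$

Let $Z$ be the product of the ratios of the small steps. Put $h=\lceil(r+1)/\eta\rceil$ and $C_h=h(h+1)2^h$. On $[0,2]$ we have $\psi(\rho)\ge(\rho-1)^2/4$, so Taylor's theorem gives
$$\rho(\rho^h-1)\,\mathbf 1[\rho\le2]\ \le\ h(\rho-1)+C_h\psi(\rho)\,.$$
This also holds for $\rho>2$, where the right side is positive. Averaging shows that each step multiplies $Z^h$ by a factor of conditional expectation at most $1+C_h\gamma$. Hence $\E_\cA Z^h\le e^{C_h\gamma t}\le2$ for large $d$. By Markov's inequality, $\Pr_\cA[Z>d^\eta]\le2d^{-r-1}$.

If all steps are active, at most $r$ are big, and $Z\le d^\eta$, then $f_t\le L^rd^\eta$. Adding the failure probabilities proves the lemma. \qed
\end{proof}

\subsection{From a Single List to the Index}

\begin{proof}[of Theorem~\ref{thm:lower}]
Let the expected size be at most $nD$ with $D=d^{1+o(1)}$. Fix $\eta\in(0,1/2)$ and put $G=L^rd^\eta$. We first show that for large $d$, all $\cA$ and $\cB$ satisfy
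\begin{equation}\label{eq:key}
w\le\frac a{200D}+\frac b{200n}+G\,ab\,.
\end{equation}
We may assume $a<200Dw$ and $b<200nw$. Lemma~\ref{lem:hyper} then gives $w^{1/2-1/\theta}\ge(200D)^{-1/2}(200n)^{-1}$. Since $\theta>2$, it follows that $a\ge w\ge d^{-C}$ for a constant $C=C(\alpha)$. Now $w=a\,\E[f(q)\mathbf 1_\cB(q)]$ with $f$ as in Lemma~\ref{lem:boost}. Splitting according to whether $f(q)\le G$ gives
$$w\le G\,ab+a\,\Pr[f(q)>G\mid x\in\cA]\,.$$
By Lemma~\ref{lem:boost} and $(r+1)(1-2\alpha)>1$, the last probability is at most $1/(200D)$. This proves~\eqref{eq:key}.

\emph{Truncation.} We may assume that the expected cost is at most $n$, since otherwise we are done. Remove from all lists any point that lies in more than $10D$ lists. Let any query that would scan more than $10n$ lists scan none. The result is a list index of no greater cost. By Markov's inequality, it scans the planted point with probability at least $0.3$.

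\emph{Removing the summary.} Let $i$ be the planted index, and let $i'$ be uniform among the other indexes. The rows are independent. So for any $\lfloor n/2\rfloor$ disjoint pairs of rows, their mutual informations with $\sigma$, given $\xi$, sum to at most $\sqrt n$ bits. Averaging over the pairing gives
$$I(\bx_i,\bx_{i'};\sigma\mid\xi,i,i')\le\sqrt n/\lfloor n/2\rfloor\ \text{ bits}\,.$$
Consider the \emph{ideal} experiment that keeps $(\xi,\sigma,i,i')$, replaces $\bx_i$ and $\bx_{i'}$ by fresh uniform strings, and draws the query from the new $\bx_i$. By Pinsker's inequality, the real and ideal laws of $(\xi,\sigma,i,i',\bx_i,\bx_{i'},\bq)$ are within total variation distance $n^{-1/4}=d^{-r-2}$. In the ideal experiment, the planted point is therefore scanned with probability at least $1/4$.

\emph{Summing over lists.} Given $(\xi,\sigma,i)$, each list $\ell$ determines the set of strings for which point $i$ enters it and the set of queries that scan it. Let $a_{\ell,i}$, $b_\ell$ and $w_{\ell,i}$ be the corresponding probabilities. By truncation, $\sum_\ell a_{\ell,i}\le10D$ and $\sum_\ell b_\ell\le10n$. Summing~\eqref{eq:key} gives
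$$\frac14\le\E\sum_\ell w_{\ell,i}\le\frac1{20}+\frac1{20}+G\ \E\sum_\ell a_{\ell,i}\,b_\ell\,.$$
Both $i$ and $i'$ are uniform and independent of $(\xi,\sigma)$. Hence $\E\sum_\ell a_{\ell,i'}b_\ell\ge0.15/G$. The left side is the expected number of scanned lists that contain $i'$ in the ideal experiment. That number never exceeds $10D$, so its expectation in the real experiment is at least
$$0.15/G-10D\,d^{-r-2}\ge0.1/G\,.$$
The expected cost is thus at least $0.1(n-1)/G=\Omega(nd^{-\alpha r-\eta})$. As $\eta$ can be arbitrarily small, the theorem follows. \qed
\end{proof}

\section{Conclusions}

The linear charge of wedge sampling is not forced by the $\tO(dn)$ preprocessing budget. Once an inner product falls a factor $d^{1/4}$ below the threshold, its charge can be made quadratic, and higher powers follow as the factor approaches $\sqrt d$. For list indexes, the exponents we obtain are the best possible.

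Our results are asymptotic. The hidden polylogarithmic factors are large, and we make no claim about practical speed. Unlike wedge sampling, hWedge draws its randomness during preprocessing, so its guarantee is for queries chosen independently of the index. Whether a method outside the list model can lower the exponent $1/4$ remains open.

\end{document}
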